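\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\mW}{\mathrm{W}}
\newcommand{\mR}{\mathrm{R}}
\newcommand{\mA}{\mathrm{A}}

\title{Topology-Hiding Distributed Optimisation\\ at a Constant Fraction of Network Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise insertion protects the data in a distributed computation, but not the network over which it runs. Known protocols that also hide the network rely on computational assumptions, or are restricted to one corrupt node or to special graphs. In this paper we show that, after a single initialisation, hiding the network information-theoretically costs only a constant factor in communication. On every $K$-connected graph, and against any $t<K/2$ colluding passive nodes, a linear iteration delivers exact sums to a chosen node with at most $5/(K-2t)$ symbols per link and per sum. Even without privacy, $1/K$ symbols can be necessary. The weights of the iteration are set once and can be reused indefinitely without further leakage. They can be installed in polynomial time from finite keys that do not depend on the graph, or without any keys at a one-time exponential cost. From then on, general optimisation tasks and changes of the graph require only polynomial overhead.
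\end{abstract}

\section{Introduction}

In distributed optimisation, nodes solve a common problem by exchanging messages with their neighbours. Their data is often sensitive, and so are their connections. In a wireless network the links indicate who is near whom, and in a financial network they indicate who trades with whom. Ideally, a group of nodes should learn its results and nothing else about the other nodes or their links.

Subspace perturbation \cite{LHC} protects data with a lightweight architecture: one secure exchange between neighbours, followed by a linear iteration over open channels. Jordan, Li and Heusdens \cite{JLH} extended it to stochastic updates by bounding the variance of the protective noise from below. The limit of their bound is a projection onto the cycle space of the graph. On an edge $\{i,j\}$ it equals $\sigma^2(1-R_{ij})/2$, where $R_{ij}$ is the effective resistance. The noise that hides the data thus depends on the whole network. This raises the question of whether an equally simple architecture can hide the network too.

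Earlier work falls into three groups. The first protects data information-theoretically and does not aim to hide the graph \cite{LHC,JLH,GKC,PY}. The second, topology-hiding computation \cite{MOR}, hides the graph under computational assumptions, and works on all graphs with suitable public-key encryption \cite{ALM}. The third hides the graph information-theoretically. This is impossible on general graphs \cite{HJ,B19}. Against one corrupt node it is possible on cycles \cite{B19}, on subgraphs of wheels with suitable degrees \cite{BBC}, and on all $2$-connected graphs \cite{B20}, in the last case at a cost that is not polynomial in general. For several corrupt nodes, the published positive results that we know concern special classes such as friendship graphs \cite{BBC}. Some of these papers also hide which nodes are present. We take the node set to be public.

In this paper we determine, up to a constant factor, the rate at which sums can be computed with a hidden network when $K\ge 3t$. It is the same as the rate without any privacy (Theorem~\ref{thm:main}). Every message of our iteration carries a fresh random pad. The effect of a pad on the output depends on the graph, so the node that draws it must not know how to cancel it. Its neighbours cancel it instead, by applying fixed weights to shares of the pad. The weights held by any $t$ nodes are uniformly random, and they remain useless to those nodes however often the iteration is run. This differs from resources such as one-time pads and oblivious transfers, which are consumed by use \cite{Bea}.

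\section{Notations and problem statement}

Let $\cG$ be an undirected graph on $\cV=\{1,\dots,n\}$. Each edge consists of two directed links. Node $i$ has neighbourhood $\cN_i$ and degree $d_i$. It knows $\cN_i$, and it knows that $\cG$ is $K$-connected: $n>K$, and deleting fewer than $K$ nodes leaves $\cG$ connected. In particular $d_i\ge K$. A variable $x_{j|i}$ is held by node $j$ and relates to its neighbour $i$. Until Section~\ref{sec:opt}, communication proceeds in rounds.

At most $t$ nodes are corrupt, where $1\le t<K$. We fix
\[
L=3n^2,\qquad T=\lceil L/K\rceil+n,\qquad a=\lceil L/(K-t)\rceil,
\]
and a prime $q>2^{n^2}LT$ with $\log q=O(n^2)$. A \emph{symbol} is an element of $\F=\F_q$. Several small integers can be packed into one symbol, with $\lceil\log_2 n\rceil$ spare bits each to absorb carries.

The basic task is summation. In one \emph{run}, node $i$ has private data $s_i\in\F^L$, and a publicly chosen receiver $v$ must obtain $\bar s=\sum_i s_i$. The \emph{cost} is the largest number of symbols sent over a directed link, divided by $L$. Some $K$-connected graphs have $d_v=K$, and the receiver must distinguish $q^L$ values in each run. A cost below $1/K$ is therefore impossible on this class, even if the graph is known and privacy is not required.

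Our application is the problem considered in \cite{JLH},
\begin{equation}\label{eq:problem}
\text{minimise }\sum_{i\in\cV} f_i(x_i)\quad\text{subject to }\ \mA_{ij}x_i+\mA_{ji}x_j=\mathrm b_{ij}\ \text{ on every edge},
\end{equation}
in which the costs, the constraints and the edges are now all private.

\section{Background}

\subsection{Secret sharing and secure computation}

We use the following standard results.

\emph{Polynomial sharing} \cite{Sha,FY}. Let $g$ be a uniformly random polynomial of degree less than $m+t$ with coefficients in $\F^b$. Its values at any $t$ nonzero points are independent and uniform, and are independent of its $m$ lowest coefficients. Its values at any $m+t$ points determine it. We identify node $i$ with the point $i\in\F$.

\emph{Disjoint paths and trees.} If deleting fewer than $k$ edges cannot disconnect a graph, then any two nodes are joined by $k$ edge-disjoint paths (Menger). Its directed links also contain $k$ link-disjoint spanning arborescences \cite{Edm}.

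\emph{Generic coefficients} \cite{Sch}. A nonzero polynomial of total degree $d$ vanishes at a uniformly random point with probability at most $d/q$.

\emph{Secure computation} \cite{BGW,AL}. Let $n>2t$, and let all pairs of nodes have private channels. Any randomised arithmetic circuit over $\F$ of size $S$ can then be evaluated exactly, with $\mathrm{poly}(n)\,S$ bits sent in a fixed pattern. The view of any $t$ passive nodes can be simulated perfectly from their inputs and outputs, jointly with the outputs of the other nodes.

\subsection{Threat model and privacy metric}

A fixed set $\cC$ of at most $t$ nodes follows the protocol and pools everything it sees. The other nodes form the honest set $\cH$. The adversary has unlimited computing power and also eavesdrops on a fixed set of links. The initialisation and the opening exchange of each run use secure channels between neighbours. All other messages are open.

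The \emph{permitted information} consists of the neighbourhoods, inputs and outputs of the corrupt nodes, together with the set of tapped links. A protocol is \emph{$\delta$-private} if, for every $\cC$, a simulator that is given only this information can produce a view with the following property. For every admissible graph and all inputs, the pair (simulated view, prescribed outputs) is within total variation distance $\delta$ of the pair (real view, real outputs).

Thus $\delta$ also bounds the probability of a wrong sum. If $\delta=0$, then under any prior the mutual information between the view and the pair (graph, data), conditioned on the permitted information, is zero.

\section{Privacy preservation with reusable weights}\label{sec:online}

We start with a linear network code in the style of \cite{KM}. Node $i$ chooses an injection $u_i=(u_{j|i}^{(k)})_{j\in\cN_i,\,1\le k\le T}$. With $x^{(0)}=0$, at iteration $k$ it sends to each neighbour $j$ the symbol
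\begin{equation}\label{eq:iter}
x_{j|i}^{(k)}=u_{j|i}^{(k)}+\sum_{l\in\cN_i}\gamma_{lij}\,x_{i|l}^{(k-1)}.
\end{equation}
The receiver forms
\begin{equation}\label{eq:read}
o=\sum_{l\in\cN_v}\sum_{k=1}^T\eta_l^{(k)}x_{v|l}^{(k)}=\sum_{i\in\cV}\Lambda_iu_i .
\end{equation}
The coefficients $\gamma_{lij}\in\F$ and $\eta_l^{(k)}\in\F^L$ are public and are defined for all node labels. The matrices $\Lambda_i$, defined by the second equality, depend on $\cG$. For example, the columns of $\Lambda_i$ that belong to late iterations vanish if $i$ is far from $v$.

We also use zero-sum masks, as in \cite{GKC}. Node $i$ sends a uniformly random vector $z_{j|i}\in\F^a$ to each neighbour $j$ and computes
\begin{equation}\label{eq:mask}
r_i=\sum_{j\in\cN_i}\big(\mR_{ji}z_{i|j}-\mR_{ij}z_{j|i}\big),
\end{equation}
with public matrices $\mR_{ij}\in\F^{L\times a}$. Then $\sum_ir_i=0$.

\begin{lemma}\label{lem:generic}
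For each receiver there is a choice of $\gamma,\eta,\mR$ such that, for every $K$-connected graph and every $\cC$,
\begin{itemize}
\item[\rm a)] each $\Lambda_i$ has rank $L$;
\item[\rm b)] given the vectors $z$ on links with an end in $\cC$, the masks $(r_h)_{h\in\cH}$ are uniform subject to their sum.
\end{itemize}
A uniformly random choice works with probability at least $1-2^{n^2}LT/q$.
\end{lemma}

\begin{proof}
We express each requirement as the nonvanishing of a minor, and show that this minor is a nonzero polynomial in the coefficients.

For a), take $K$ edge-disjoint paths from $i$ to $v$. If $i=v$, take $K$ walks $v\to l\to v$ instead. Set $\gamma=1$ for consecutive links of these walks and $\gamma=0$ otherwise. A symbol injected on a first link at an iteration $k\le T-n$ arrives unchanged on the corresponding last link. There are $K(T-n)\ge L$ such symbols, and we let $\eta$ select $L$ of them. Hence an $L\times L$ minor of $\Lambda_i$ is a nonzero polynomial. Its degree is at most $LT$.

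For b), the graph $\cG[\cH]$ is $(K-t)$-connected, so it contains $K-t$ link-disjoint spanning arborescences. Split the $L$ coordinates into $K-t$ blocks of size at most $a$. On the links of the $m$th arborescence, let $\mR$ map onto the $m$th block, and set $\mR=0$ elsewhere. The incidence matrix of a spanning tree has rank $|\cH|-1$. The vectors on honest links therefore generate all zero-sum tuples $(r_h)_{h\in\cH}$. This is the nonvanishing of a minor of degree at most $Ln\le LT$.

There are at most $2^{n(n-1)/2}(n+2^n)\le2^{n^2}$ requirements. A union bound completes the proof.
\end{proof}

We fix such a choice. The next lemma lets a group of nodes apply a linear map that no small subgroup knows.

\begin{lemma}\label{lem:blind}
Let $E_i:X\to Y_i$ and $B_i:U_i\to Z$, for $i\in J$, be linear maps between finite-dimensional spaces over $\F$. Suppose that for some $J'\subseteq J$ the maps $(E_i)_{i\in J'}$ are jointly injective and each $B_i$ with $i\in J'$ is surjective. Then, for every linear $\Theta:X\to Z$, the equation
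\[
\sum_{i\in J}B_iM_iE_i=\Theta
\]
has a solution in linear maps $M_i:Y_i\to U_i$. In a uniformly random solution, the maps $M_i$ with $i\notin J'$ are independent and uniform.
\end{lemma}

\begin{proof}
Choose maps $D_i$ with $\sum_{i\in J'}D_iE_i=\mathrm I$, and right inverses $B_i^+$. Fix arbitrary $M_i$ for $i\notin J'$, and move their terms to the right-hand side, which becomes $\Theta'$. Then $M_i=B_i^+\Theta'D_i$, $i\in J'$, completes a solution. The completions form a coset of a fixed subspace, so their number does not depend on the maps that were fixed.
\end{proof}

Assume now that $K>2t$, and put $b=\lceil KT/(K-2t)\rceil$. Since $d_j\ge K$, we have $b(d_j-2t)\ge d_jT$. For a polynomial $g$ of degree less than $d_j-t$ with coefficients in $\F^b$, let $\rho_j(g)$ consist of the first $d_jT$ entries of its $d_j-2t$ lowest coefficients. This vector will serve as the pad of node $j$.

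For $y\in\F^L$, append zeros, read the result as a polynomial of degree less than $K-t$ with coefficients in $\F^a$, and let $\mE_iy$ be its value at $i$. Any $K-t$ of these values determine $y$.

The \emph{weights} are matrices $\mW_{i|j}\in\F^{d_iT\times a}$ and $\Phi_{i|j}\in\F^{L\times b}$, held by node $i$ for each $j\in\cN_i$. For every $j$ they are independent, uniformly random solutions of
\begin{align}
\sum_{i\in\cN_j}\Lambda_i\mW_{i|j}\mE_i&=\mathrm I,\label{eq:W}\\
\sum_{i\in\cN_j}\Phi_{i|j}\,g(i)&=\Lambda_j\rho_j(g)\quad\text{for all $g$ of degree less than $d_j-t$}.\label{eq:Phi}
\end{align}
Node $j$ has at least $d_j-t\ge K-t$ honest neighbours. Lemma~\ref{lem:blind}, with $J'=\cN_j\cap\cH$, therefore applies to both equations. So solutions exist, and \emph{the weights of the corrupt nodes are independent uniform matrices}, whose sizes depend only on their own degrees. Section~\ref{sec:init} shows how the nodes obtain the weights.

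A run has three steps.
\begin{enumerate}
\item \emph{Secure exchange.} Node $i$ draws a uniformly random polynomial $g_i$ of degree less than $d_i-t$ and sets $\rho_i=\rho_i(g_i)$. It sends $g_i(j)$ and $z_{j|i}$ to each neighbour $j$. The receiver also draws a uniform $\xi\in\F^L$ and keeps it.
\item \emph{Correction.} Node $i$ computes
\[
y_i=s_i+r_i-\sum_{j\in\cN_i}\Phi_{i|j}\,g_j(i),
\]
adding $\xi$ if $i=v$. It sends $\mE_jy_i$ openly to each neighbour $j$.
\item \emph{Iteration.} The nodes run \eqref{eq:iter} openly, with
\[
u_i=\rho_i+\sum_{j\in\cN_i}\mW_{i|j}\mE_iy_j .
\]
The receiver outputs $o-\xi$.
\end{enumerate}

\begin{theorem}\label{thm:run}
Let $K>2t$, and suppose that each node has been given its weights. Every run outputs $\bar s$ and has cost at most $5/(K-2t)$. Any number of runs with the same weights is $0$-private, also when the inputs depend on earlier outputs.
\end{theorem}

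\begin{proof}
\emph{Correctness.} By \eqref{eq:read} and \eqref{eq:W}, for arbitrary vectors $y_i$ and $\rho_i$,
\begin{equation}\label{eq:o}
o=\sum_iy_i+\sum_i\Lambda_i\rho_i .
\end{equation}
By \eqref{eq:Phi} and $\sum_ir_i=0$, the vectors computed in a run satisfy
\begin{equation}\label{eq:sum}
\sum_iy_i+\sum_i\Lambda_i\rho_i=\bar s+\xi .
\end{equation}
Hence $o-\xi=\bar s$.

\emph{Cost.} A link carries $2a+b+T$ symbols. With $\kappa=K-2t\le K\le n-1$,
\[
2a+b+T\le\frac{4L}{\kappa}+n+4+\frac{K(n+1)}{\kappa}
\le\frac{4L+(n-1)(2n+5)}{\kappa}\le\frac{5L}{\kappa}.
\]

\emph{Privacy.} Fix the graph, the inputs, and any weights that satisfy \eqref{eq:W} and \eqref{eq:Phi}. Let $O$ be everything that the coalition draws or receives in step~1. It sees at most $t$ values of each honest polynomial. Thus $O$ consists of independent uniform choices, and $\rho_\cH=(\rho_h)_{h\in\cH}$ is uniform given $O$ and $\xi$. Moreover, $O$ determines $\rho_c$ and $y_c$ for every $c\in\cC$.

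Condition further on all polynomials. By Lemma~\ref{lem:generic}b), $y_\cH$ is uniform subject to its sum. By \eqref{eq:sum}, this sum depends on the polynomials only through $O$ and $\rho_\cH$. Therefore, given $O$ and $\xi$, the pair $(y_\cH,\rho_\cH)$ is uniform on the affine subspace \eqref{eq:sum}.

Let $x_\cH$ collect all symbols that honest nodes send in step~3. Each such symbol is its own pad entry plus a function of the $y_i$ and of earlier symbols. So $(y_\cH,\rho_\cH)\mapsto(y_\cH,x_\cH)$ is an affine bijection. With \eqref{eq:o}, we conclude that
\begin{equation}\label{eq:unif}
(y_\cH,x_\cH)\ \text{ is uniform subject to }\ o=\bar s+\xi .
\end{equation}

Suppose that $v$ is honest. Then $\xi$ is uniform and independent of $O$, and it selects a uniformly random one of the parallel subspaces in \eqref{eq:unif}. These are all nonempty by \eqref{eq:o}. Hence $(y_\cH,x_\cH)$ is uniform without any constraint.

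Suppose that $v$ is corrupt. Then $\bar s$ is permitted information. The coalition computes $o$ from $O$, its own weights, $y_\cH$, and the symbols that it receives. The simulator draws $y_\cH$ and those symbols uniformly subject to $o=\bar s+\xi$. It draws the tapped symbols between honest nodes uniformly.

In both cases the run is simulated exactly from the permitted information and the coalition's weights. This holds for every fixed choice of the other weights and of the inputs, and each run uses fresh randomness. The simulator can therefore draw the coalition's weights once, uniformly, and then simulate the runs one after another.
\end{proof}

A coalition that separates the graph can learn the sum on each side, so $K>t$ is necessary already for protecting the data \cite{GKC}. On sparse networks this smallest connectivity suffices for a polynomial cost. Call a node set \emph{dominating} if every other node has a neighbour in it. No $t$ nodes are dominating when all degrees are below $n/t-1$.

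\begin{theorem}\label{thm:sparse}
Let $K>t$, and restrict to graphs in which no $t$ nodes are dominating. Then Theorem~\ref{thm:run} holds for a modified run with cost $O(n^2/K)$.
\end{theorem}

\begin{proof}
Only the sharing of the pads changes. Let $M=n^2T$, and index $\F^M$ by triples $(i,j,k)$. Node $i$ draws $\rho_i$ uniformly and places it in its own coordinates of $\F^M$. It adds a second mask of the form \eqref{eq:mask}, with vectors in $\F^M$ and identity matrices. It sends the result $\tilde\rho_i$ securely to all its neighbours.

Let $\Lambda$ be the $L\times M$ matrix that acts as $\Lambda_i$ on the pad coordinates of node $i$ and is zero on unused coordinates. Replace \eqref{eq:Phi} by $\sum_{i\in\cN_j}\Phi_{i|j}=\Lambda$, and replace $g_j(i)$ by $\tilde\rho_j$ in step~2. Equation \eqref{eq:sum} still holds. Every node has an honest neighbour, so Lemma~\ref{lem:blind} still applies.

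Since $\cG[\cH]$ is connected, the second masks of any proper subset of $\cH$ are independent and uniform. The honest nodes adjacent to $\cC$ form such a subset. Hence the $\tilde\rho_h$ seen by the coalition are uniform and independent of $\rho_\cH$. The rest of the proof is unchanged. A link carries $2a+T+2M$ symbols.
\end{proof}

\section{Privacy preservation during the initialisation}\label{sec:init}

The weights depend on the graph, so they must be computed without revealing it. A \emph{channel} is a protocol in which a node $u$ has an input bit $m$ and a node $v$, not necessarily adjacent, outputs $m$. A run in which only $u$ has a nonzero input is a $0$-private channel. For the initialisation we need channels that do not use weights.

\begin{lemma}\label{lem:compose}
Let $n>2t$, and suppose that every pair of nodes has a $\delta$-private channel. A randomised circuit of size $S$, whose inputs may include the neighbourhoods, can be evaluated $N\delta$-privately with $N=\mathrm{poly}(n)\,S$ channel uses. The weights for all receivers are the outputs of a circuit of size $\mathrm{poly}(n)$.
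\end{lemma}

\begin{proof}
Run the protocol of \cite{BGW}, sending each bit through a channel. Replace the channel uses, one at a time, by an ideal transmission followed by the channel's simulator. Each replacement changes the joint distribution by at most $\delta$. What remains is generated from the permitted information and a view of the protocol of \cite{BGW}, which can be simulated.

The circuit for the weights takes the adjacency rows and computes the $\Lambda_i$. It solves the linear equations for the weights by Gaussian elimination, giving uniform values to the free variables. Zero tests and inverses are powers in $\F$, so its size is polynomial.
\end{proof}

\subsection{With predistributed keys}

Suppose first that the nodes receive correlated random keys before deployment, from a source that does not know the graph. As in \cite{MOR}, the neighbours of a node compute on its behalf. We use the polynomial queries of \cite{BF} for this purpose.

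\begin{proposition}\label{prop:keys}
If $K>2t$, there is a $0$-private channel that uses $\mathrm{poly}(n)$ communication and graph-independent keys of size $\mathrm{poly}(n)$.
\end{proposition}

\begin{proof}
We first let a node query, once, an affine function $f(w)=\langle p,w\rangle+p_0$ chosen by the key source. The source draws a vector polynomial $P$ of degree at most $t$ with $P(0)=p$. It also draws a polynomial $P_0$ of degree at most $2t$ with $P_0(0)=p_0$. Every node $j$ receives $P(j)$ and $P_0(j)$. To query at $w$, a node draws $Q$ of degree at most $t$ with $Q(0)=w$ and sends $Q(j)$ to each neighbour $j$. The neighbour returns $\langle P(j),Q(j)\rangle+P_0(j)$. There are more than $2t$ replies, so interpolation gives $f(w)$.

The coalition's keys are uniform and independent of $f$. An honest query shows it only uniform values of $Q$. For a corrupt query, $P_0$ makes the reply polynomial uniform subject to its value $f(w)$ at $0$ and its known values on $\cC$. So the coalition learns only $f(w)$.

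Now let $\mA$ be the adjacency matrix plus the identity. The source draws uniform vectors $\omega^{(0)},\dots,\omega^{(n-1)}\in\F^n$ and a uniform nonzero $\zeta\in\F$. It tells node $i$ only $\omega_i^{(0)}$, and prepares the queries below. Node $i$ maintains
\[
p_i^{(k)}=m\,(\mA^k)_{iu}+\omega_i^{(k)},
\]
which it can compute for $k=0$. At step $k\ge1$ it collects $p_j^{(k-1)}$ for $j\in\cN_i\cup\{i\}$. It queries $w\mapsto\omega_i^{(k)}-\langle w,\omega^{(k-1)}\rangle$ at its row of $\mA$. The answer plus the collected values is $p_i^{(k)}$.

Finally, $v$ queries $w\mapsto\zeta(w-\omega_v^{(n-1)})$ at $p_v^{(n-1)}$ and obtains $\zeta m(\mA^{n-1})_{vu}$. As an integer, $(\mA^{n-1})_{vu}$ lies between $1$ and $n^{n-1}<q$. The answer is therefore zero if $m=0$, and uniform and nonzero if $m=1$.

The honest values $p_h^{(0)}$ and all values $p_i^{(k)}$ with $k\ge1$ are independent and uniform. Together with the coalition's own initial values, they determine the answers to all its queries except the final one. The final answer depends only on $m$ and $\zeta$. This gives the simulator.
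\end{proof}

\subsection{Without keys}

Here we assume only $K>t$. Then $\cG[\cH]$ is connected and every node has an honest neighbour. The channel consists of independent trials. In each trial the nodes guess an acyclic routing towards $v$ and pass a parity along it. Randomising the result after a wrong guess is an idea from \cite{B20}. We also attach signs to the right guesses, so that whatever the coalition could learn about the routing cancels. The signs are those of the reliability formula in \cite{SP}.

Let $\mathcal D$ be the set of acyclic digraphs on $\cV$ with no arc at $v$. Their arcs need not be links of $\cG$. Label an arc $i\to j$ with the number of nodes on a longest directed path ending at $i$. The \emph{card} of a node is its set of labelled incident arcs, written as an indicator vector in $\F_2^{n^3}$. A card is \emph{possible} if it arises from some $D\in\mathcal D$.

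On a possible card, every outgoing label is one more than the largest incoming label, or is $1$ if there is no incoming arc. If possible cards, one for each node, sum to zero, then both ends of every arc agree on it and labels increase along paths. They are then the cards of a unique $D\in\mathcal D$.

Put $\sigma_v=1$. For $i\ne v$, define a sign $\sigma_i$ from the card of $i$ as follows. If some arc on the card is not a link, then $\sigma_i=0$. Otherwise, with $k$ outgoing arcs,
\[
\sigma_i=\begin{cases}1,& i\in\cN_v\text{ and }k=0,\\ (-1)^{k-1},& i\notin\cN_v\text{ and }k\ge1,\\ 0,&\text{in the other cases.}\end{cases}
\]

\begin{lemma}\label{lem:sign}
Fix the cards of the corrupt nodes. Let $\Sigma$ be the sum of $\prod_{h\in\cH}\sigma_h$ over all $D\in\mathcal D$ with these cards. Then $\Sigma=1$ if the cards occur together in some $D$, they contain no arc from $\cH$ to $\cC$, and all their arcs from $\cC$ to $\cH$ are links. Otherwise $\Sigma=0$.
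\end{lemma}

\begin{proof}
The sum is clearly zero if the first or third condition fails. Suppose that the cards contain an arc from $\cH$ to $\cC$. For a digraph with nonzero contribution, let $\mathcal A\neq\emptyset$ be the set of honest nodes with a directed path to $\cC$. Some node of $\cN_v$ is honest. It has no outgoing arc, so $\mathcal A\ne\cH$.

Take the first edge $\{h,h'\}$ of $\cG[\cH]$, in a fixed order, with $h\in\mathcal A$ and $h'\notin\mathcal A$. Since $h$ has an outgoing arc, $h\notin\cN_v$ and thus $h'\ne v$. Add the arc $h\to h'$ if it is absent, and delete it if it is present. No path leads from $h'$ to $\cC$, and hence none leads from $h'$ to $h$. The result is therefore acyclic and has the same directed paths ending in $\cC$. In particular, $\mathcal A$ and the corrupt cards are unchanged. Node $h$ keeps an outgoing arc, and only its sign flips. This involution shows that $\Sigma=0$.

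Now suppose that all three conditions hold. The arcs between honest nodes then do not affect the corrupt cards. So $\Sigma$ is the signed count of acyclic digraphs on the links of $\cG[\cH\setminus\{v\}]$ whose set of sinks is exactly $B=\cN_v\cap\cH$. The set $B$ meets every component of this graph.

We show that the count is $1$ for every set $B$ with this property. If $B$ contains all nodes, only the empty digraph is counted. Otherwise choose $i\notin B$ adjacent to some $j\in B$. Adding or deleting $i\to j$ cancels the digraphs in which $i$ has another outgoing arc. In the remaining digraphs, deleting $i\to j$ is a sign-preserving bijection onto the digraphs with sink set $B\cup\{i\}$. Induction completes the proof.
\end{proof}

Put $m_u=m$ and $m_i=0$ for $i\ne u$. A trial has two steps.
\begin{enumerate}
\item The ends of each edge share a uniform vector in $\F_2^{n^3}\times\F_2$. Node $i$ adds the vectors on its edges to obtain $(e_i,\epsilon_i)$. It draws a possible card uniformly, and sends its neighbours a \emph{flag} that is positive exactly when $e_i$ equals the card. It sets $w_i=\sigma_i$ if its own flag and all its neighbours' flags are positive, and $w_i=0$ otherwise.
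\item In rounds $1,\dots,n$, one bit is sent on every link. Then $v$ produces a bit $\hat m$. For $i\ne v$, let $\pi_i$ be the parity of the bits sent along the arcs of its card, each in the round given by its label. If $i\in\cN_v$, include the bit sent from $i$ to $v$ in round $n$. Let $\pi_v$ be the parity of $\hat m$ and the bits that $v$ receives in round $n$. All bits are uniform, except that a node with $w_i\ne0$ sets one of its own latest bits in $\pi_i$ so that
\[
(-1)^{\pi_i+\epsilon_i+m_i}=w_i .
\]
\end{enumerate}
The last operation is possible because, when $w_i\neq0$, this bit is produced after all incoming bits in $\pi_i$ have arrived.

\begin{proposition}\label{prop:nokeys}
If $K>t$ and $0<\delta\le1/2$, the majority of $2^{O(n^4)}\log(1/\delta)$ independent trials is a $\delta$-private channel.
\end{proposition}

\begin{proof}
Condition on the corrupt cards and on the vectors of the edges at $\cC$. Their distribution depends only on the corrupt neighbourhoods. Since $\cG[\cH]$ is connected, $(e_h,\epsilon_h)_{h\in\cH}$ is uniform subject to having the sum $\sum_{c\in\cC}(e_c,\epsilon_c)$. The honest cards are independent, with distributions that do not involve $\cG$. Hence the distribution $P(f)$ of the vector $f$ of honest flags does not depend on the rest of the graph.

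Given step~1, the probability of an assignment to all bits of step~2 is the uniform probability multiplied by $\prod_iF_i$, where
\[
F_i=1+w_i(-1)^{\pi_i+\epsilon_i+m_i},
\]
and $F_i=1$ if $w_i=0$. Expand $\prod_{h\in\cH}F_h$ and average over the $\epsilon_h$. Only the terms belonging to the empty set and to all of $\cH$ survive. The second contains $\prod_{h\in\cH}w_h$.

Every node has an honest neighbour, so this product is nonzero only if \emph{all} flags are positive. The cards then sum to zero and come from some $D\in\mathcal D$. Each bit between honest nodes now occurs an even number of times in $\sum_{h\in\cH}\pi_h$. What remains of this sum is a parity $\pi^*$ of bits between $\cC$ and $\cH$, together with $\hat m$ if $v$ is honest. Which bits occur in $\pi^*$ is determined by the corrupt cards and neighbourhoods.

Suppose that the corrupt flags are positive, and fix $D$ with the given corrupt cards. The probability that the honest nodes draw their cards from $D$ and all have positive flags is
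\[
\beta_\cH=2^{-n^3(|\cH|-1)}\prod_{h\in\cH}(\text{number of possible cards of }h)^{-1}.
\]
Consequently, the joint probability of $f$, the bits on links at $\cC$, and $\hat m$ is the uniform probability of these bits multiplied by
\begin{equation}\label{eq:law}
\prod_{c\in\cC}F_c\cdot\Big(P(f)+\mathbf 1[\text{all flags positive}]\,\beta_\cH\,\Sigma\,(-1)^{\pi^*+\sum_{c\in\cC}\epsilon_c+\sum_{h\in\cH}m_h}\Big).
\end{equation}
By Lemma~\ref{lem:sign}, this depends on $\cG$ only through the corrupt neighbourhoods. If $v$ is honest, summing over $\hat m$ removes the second term. The view then depends on $m$ only if $u$ is corrupt. In all cases the view of a trial can be simulated exactly.

Taking $\cC=\emptyset$ in \eqref{eq:law} gives $\Pr(\hat m=m)=(1+\beta_\cV)/2$, with $\beta_\cV\ge2^{-2n^4}$. By Hoeffding's inequality, the majority of at least $2\beta_\cV^{-2}\ln(1/\delta)$ trials is wrong with probability at most $\delta$. Replacing it by $m$ changes the joint distribution by at most $\delta$.
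\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $K>2t$. On every $K$-connected graph, any number of runs, with any receivers, can be performed at cost at most $5/(K-2t)$ after one initialisation. The initialisation depends neither on the data nor on the number of runs.
\begin{itemize}
\item[\rm a)] With graph-independent keys of size $\mathrm{poly}(n)$, the initialisation takes polynomial time and the whole protocol is $0$-private.
\item[\rm b)] Without keys, for $0<\delta\le 1/2$, the initialisation takes $2^{O(n^4)}\log(1/\delta)$ bits and the whole protocol is $\delta$-private.
\item[\rm c)] In either case, the graph may be replaced at publicly known times by an arbitrary $K$-connected graph on $\cV$. Each replacement takes $\mathrm{poly}(n)$ communication and causes no further privacy loss.
\end{itemize}
If $K>t$, $n>2t$ and no $t$ nodes are dominating, then {\rm b)} holds with cost $O(n^2/K)$.
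\end{theorem}

\begin{proof}
Compute independent weights for all receivers by Lemma~\ref{lem:compose}. For a), use the channels of Proposition~\ref{prop:keys}. For b), use those of Proposition~\ref{prop:nokeys} with parameter $\delta/N$. The simulator draws the coalition's weights uniformly and simulates the initialisation with these outputs. It then continues as in Theorem~\ref{thm:run}. The final assertion uses Theorem~\ref{thm:sparse} instead.

For c), the keys in a) are themselves the outputs of a randomised circuit of polynomial size. (A uniform nonzero element is obtained as a product of such elements, one from each node.) After each initialisation, the nodes evaluate this circuit by Lemma~\ref{lem:compose}, with runs as channels, and store the keys. This is $0$-private and consumes neither keys nor weights. When the graph changes, they apply a) with the stored keys.
\end{proof}

For $K\ge3t$, the cost is within a factor $15$ of the lower bound $1/K$. As an example, take $n=100$, $K=20$ and $t=3$. A run then computes $30\,000$ sums with $2a+b+T=7416$ symbols per link. This is a cost of $0.247$, against the lower bound $0.05$.

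\section{Consequences for distributed optimisation}\label{sec:opt}

Runs can supply the aggregate gradients of an iterative method, in which case their receivers learn those aggregates. They can also be used as channels in Lemma~\ref{lem:compose}, which hides the intermediate results as well.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let a circuit of size $S$ compute solutions $x_i$ of \eqref{eq:problem}, to any chosen precision, from finite descriptions of the nodes' costs, constraints and neighbourhoods. After the initialisation, it can be evaluated with $\mathrm{poly}(n)\,S$ bits. The coalition learns nothing beyond its permitted information, which includes its own $x_i$. The bound $\delta$ of Theorem~\ref{thm:main} covers any number of such evaluations.
\end{corollary}

The protocols also tolerate the stochastic updates of \cite{JLH}, and transmission losses, by repeating messages on a fixed schedule. A related approach to random delays appears in \cite{LaV}. Suppose that the nodes share an iteration counter. At each iteration every link delivers with probability at least $\mu>0$, independently across iterations and of the protocol. Suppose also that the distribution of the activations and losses seen by the adversary is determined by the permitted information. Uniform node activation with independent losses satisfies these assumptions.

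\begin{corollary}
In this model, for any $0<\delta'<1$, a $\delta$-private protocol becomes $(\delta+\delta')$-private if its $r$th round is repeated for $\lceil\mu^{-1}\ln(2n^2r^2/\delta')\rceil$ iterations.
\end{corollary}

\begin{proof}
Nodes never wait or acknowledge, and they replace a missing message by zero. The probability that any message is ever missed is at most $\sum_{r\ge1}\delta'/(2r^2)<\delta'$. Outside this event, the view is a fixed function of the synchronous view and the observed activations and losses.
\end{proof}

\section{Conclusion}

We showed that a secure exchange between neighbours, followed by an open linear iteration, can hide both the data and the network from a computationally unbounded coalition. For $K\ge3t$, it delivers sums to a receiver at a constant fraction of the worst-case rate available without privacy. One finite initialisation supports unlimited use, general optimisation tasks and later changes of the graph.

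Three questions remain open. Without predistributed keys our initialisation is exponential, and we do not know whether it can be made polynomial. Delivering a sum to all nodes takes one run per node, so our optimality claim concerns a single receiver. Finally, for $t<K\le2t$ we obtain a polynomial cost only when $n>2t$ and no $t$ nodes are dominating.

\begin{thebibliography}{99}
\bibitem{LHC} Q. Li, R. Heusdens and M. G. Christensen, ``Privacy-preserving distributed optimization via subspace perturbation: a general framework,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{JLH} S. O. Jordan, Q. Li and R. Heusdens, ``Privacy-preserving distributed optimisation using stochastic PDMM,'' arXiv:2312.08144, 2023.
\bibitem{GKC} N. Gupta, J. Katz and N. Chopra, ``Information-theoretic privacy in distributed average consensus,'' arXiv:1809.01794, 2018.
\bibitem{PY} M. Parter and E. Yogev, ``Distributed algorithms made secure: a graph theoretic approach,'' in \emph{SODA}, 2019.
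\bibitem{MOR} T. Moran, I. Orlov and S. Richelson, ``Topology-hiding computation,'' in \emph{TCC}, 2015.
\bibitem{ALM} A. Akavia, R. LaVigne and T. Moran, ``Topology-hiding computation on all graphs,'' \emph{J. Cryptology}, vol. 33, 2020.
\bibitem{HJ} M. Hinkelmann and A. Jakoby, ``Communications in unknown networks: preserving the secret of topology,'' \emph{Theoret. Comput. Sci.}, vol. 384, 2007.
\bibitem{B19} M. Ball, E. Boyle, R. Cohen, T. Malkin and T. Moran, ``Is information-theoretic topology-hiding computation possible?'' in \emph{TCC}, 2019.
\bibitem{BBC} D. Banoun, E. Boyle and R. Cohen, ``Information-theoretic topology-hiding broadcast: wheels, stars, friendship, and beyond,'' in \emph{ITC}, 2024.
\bibitem{B20} M. Ball, E. Boyle, R. Cohen, L. Kohl, T. Malkin, P. Meyer and T. Moran, ``Topology-hiding communication from minimal assumptions,'' in \emph{TCC}, 2020.
\bibitem{Bea} D. Beaver, ``Correlated pseudorandomness and the complexity of private computations,'' in \emph{STOC}, 1996.
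\bibitem{Sha} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, 1979.
\bibitem{FY} M. Franklin and M. Yung, ``Communication complexity of secure computation,'' in \emph{STOC}, 1992.
\bibitem{Edm} J. Edmonds, ``Edge-disjoint branchings,'' in \emph{Combinatorial Algorithms}, 1973.
\bibitem{Sch} J. T. Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' \emph{J. ACM}, vol. 27, 1980.
\bibitem{BGW} M. Ben-Or, S. Goldwasser and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{STOC}, 1988.
\bibitem{AL} G. Asharov and Y. Lindell, ``A full proof of the BGW protocol for perfectly secure multiparty computation,'' \emph{J. Cryptology}, vol. 30, 2017.
\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
\bibitem{BF} D. Beaver and J. Feigenbaum, ``Hiding instances in multioracle queries,'' in \emph{STACS}, 1990.
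\bibitem{SP} A. Satyanarayana and A. Prabhakar, ``New topological formula and rapid algorithm for reliability analysis of complex networks,'' \emph{IEEE Trans. Reliability}, vol. 27, 1978.
\bibitem{LaV} R. LaVigne, C.-D. Liu-Zhang, U. Maurer, T. Moran, M. Mularczyk and D. Tschudi, ``Topology-hiding computation for networks with unknown delays,'' in \emph{PKC}, 2020.
\end{thebibliography}

\end{document}
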